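# On the exponential worst-case instability of iterative regularization assisted by the graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method IRMGL+Ψ of Bajpai, Mittal and Giri adds an adaptively weighted graph Laplacian term to the Landweber iteration. Its output is known to converge as the noise level tends to zero. We determine how small the noise must be, in the worst case, before this convergence sets in.

For every admissible parameter choice and every large square grid of $n$ pixels, we construct an operator with a one-dimensional kernel and condition number $O(\sqrt n)$, and an image that the method recovers exactly from exact data. Noise of size $e^{-cn}$ keeps every iterate at least a fixed Euclidean distance from this image, so no stopping rule helps.

The exponent is sharp. Suppose that the operator is scaled so that the step size is constant, that its smallest positive singular value is $s$, and that the initializer is $1/s$-Lipschitz. For grayscale images at distance at least $V$ from the constants, $1\lesssim V\lesssim\sqrt n$, the critical noise level is $s\exp(-\Theta(\min\{n/V,s^{-2}\}))$ once this minimum is large. A floor on the denominator of the adaptive weight removes the exponential dependence on $n$ and $s$.

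## 1. Introduction

We consider a discretized linear inverse problem

$$Au=v,\qquad \|v^\delta-v\|\le\delta, \tag{1.1}$$

where $u\in\mathbb R^n$ is an image, only $v^\delta$ is observed, and the norms are Euclidean. The smallest positive singular value of $A$ is denoted by $s$. If $A$ has a kernel, a regularization method must both control the noise and select one of many solutions. The Landweber iteration [6] selects by keeping the kernel component of its initial guess.

Prior information can be supplied by an additional term in the iteration. Such a term may pull towards a reference element [12] or be learned from examples [2]. For images, a successful prior is the Laplacian $\Delta_u$ of a graph that links nearby pixels of similar intensity in a preliminary reconstruction $u$; see [5, 10]. Bajpai, Mittal and Giri [4] combined these ideas in the method IRMGL+Ψ,

$$u_{k+1}^\delta=u_k^\delta-\alpha_k^\delta A^*(Au_k^\delta-v^\delta)-\beta_k^\delta\Delta_{u_k^\delta}u_k^\delta,\qquad u_0^\delta=\Psi(v^\delta), \tag{1.2}$$

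which is stopped by the discrepancy principle at

$$k_\delta=\min\{k\ge0:\|Au_k^\delta-v^\delta\|\le\tau\delta\}. \tag{1.3}$$

They assume that $\Psi$ is continuous and that the initial guess is within a distance $\wp$ of a solution. They prove that the exact-data iterates $u_k$ converge to a solution $u_\infty$, that $u_k^\delta\to u_k$ for fixed $k$, and that

$$\|u_{k_\delta}^\delta-u_\infty\|\to0\qquad(\delta\to0). \tag{1.4}$$

This theory has since been extended to nonlinear problems and noise-level-free stopping rules [7], and to denoiser-driven iterations [8]. Aleotti et al. [1] analyze iterated *variational* graph Laplacian schemes with constants independent of the number of pixels. They point out that the analysis of [4] concerns a fixed discretization. We know of no published quantitative form of (1.4) for operators with a kernel, and of no lower bound.

For the Landweber iteration with a $1/s$-Lipschitz initializer, the left-hand side of (1.4) is at most $(\tau+2)\delta/s$. One might expect a similar estimate for (1.2), perhaps with a polynomial loss in $n$ and $1/s$. We show that the loss is exponential.

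* **Lower bound (Theorem 3.7).** There are problems satisfying the hypotheses of [4], with a scaled adjoint as $\Psi$ and $s\asymp n^{-1/2}$, for which noise of size $e^{-cn}$ keeps *all* iterates at distance at least $\varepsilon_0$ from $u_\infty$. The constants $c,\varepsilon_0>0$ depend only on the parameters of the method. For polynomially smaller $s$, exponentially weak Gaussian white noise has the same effect with probability at least $1/2-o(1)$.
* **Sharpness (Theorems 3.8 and 3.9).** When the step size is constant and the image is not close to a constant image, (1.4) holds with a linear rate for Lipschitz $\Psi$. The resulting upper bound matches the lower bound up to a constant factor in the exponent, jointly in the resolution, the conditioning and the contrast.
* **A remedy (Corollary 4.1).** A small change of $\beta_k^\delta$ restores the estimate $O(\delta/s)$, uniformly in $n$ and $s$, for constant step size and $1/s$-Lipschitz $\Psi$.

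The map $u\mapsto\Delta_uu$ is a discrete Perona–Malik operator [11], but backward diffusion plays no role in our example. The instability comes from the division by $\|\Delta_uu\|$ in the weight $\beta_k^\delta$.

The result closest in spirit is that of Attia and Koren [3], who showed by a different mechanism that Nesterov's method can be exponentially sensitive to its initialization on smooth convex objectives. Our proof uses two standard tools from dynamics: a shooting argument of Ważewski type [13] and an invariant cone, as in the Hadamard–Perron theorem [9]. Both arguments are given in full.

Section 2 collects estimates for the graph Laplacian. Section 3 recalls the method and proves the lower and upper bounds. Section 4 discusses the remedy and the scope of the example, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Images and graphs

Let $S=\{1,\dots,L\}^2$ and $n=L^2$. Fix an integer $R\ge1$ and $\sigma>0$. Distinct pixels are neighbours, written $i\sim j$, if their distance is at most $R$; either the $\ell^1$ or the $\ell^\infty$ distance may be used. Each pixel has at most $N=(2R+1)^2$ neighbours. With the Gaussian weights of [4], the graph term is

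$$G(u)(i):=(\Delta_uu)(i)=\sum_{j\sim i}\phi\big(u(i)-u(j)\big),\qquad \phi(t)=te^{-t^2/\sigma}.$$

Orient the edges arbitrarily and let $\nabla u$ be the vector of differences along them. Then $G(u)=\nabla^*\phi(\nabla u)$ and $\|\nabla\|^2\le2N$. The Laplacian with unit weights is $\Delta_0=\nabla^*\nabla$. The *contrast* $\operatorname{con}(u)$ is the Euclidean distance from $u$ to the constant images.

**Lemma 2.1.** *For all $u,y\in\mathbb R^S$ the following hold.*

1. $\|G'(u)\|\le2N$.
2. $\|G(u)-\Delta_0u\|\le\sqrt{2N}\,\sigma^{-1}\|\nabla u\|_\infty^2\|\nabla u\|$.
3. *If $|\nabla u|\le M$ on every edge where $\nabla y\ne0$, then $\|G'(u)y-\Delta_0y\|\le6N\sigma^{-1}M^2\|y\|$.*
4. $\|G(u)\|\ge4e^{-\|\nabla u\|_\infty^2/\sigma}\operatorname{con}(u)/n$.

*Proof.* We have $G'(u)=\nabla^*\operatorname{diag}(\phi'(\nabla u))\nabla$. Assertions 1–3 follow from $|\phi'|\le1$, $|\phi(t)-t|\le|t|^3/\sigma$ and $|\phi'(t)-1|\le3t^2/\sigma$.

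The graph contains the nearest-neighbour grid, whose spectral gap is $4\sin^2(\pi/(2L))\ge4/n$. Since $G(u)$ has mean zero,

$$\|G(u)\|\operatorname{con}(u)\ge\langle G(u),u\rangle\ge e^{-\|\nabla u\|_\infty^2/\sigma}\|\nabla u\|^2\ge \frac4n e^{-\|\nabla u\|_\infty^2/\sigma}\operatorname{con}(u)^2.\qquad\square$$

### 2.2. Slowly varying test images

**Lemma 2.2.** *There is $\theta_0>0$, depending only on $R$, with the following property. For large integers $\ell$, every $10\ell\times10\ell$ square in $S$ carries mutually orthogonal images $q_1,q_2,q_3,\chi,\varphi$ of mean zero. Every edge meeting their supports lies in the square, and:*

1. *$q_1,q_2,q_3,\chi$ are unit vectors, and $\|\varphi\|=O(1)$.*
2. *Each $y\in\{q_1,q_2,q_3,\varphi\}$ satisfies $\|y\|_\infty=O(\ell^{-1})$ and $\|\nabla y\|_\infty+\|\Delta_0y\|=O(\ell^{-2})$.*
3. *$g:=\ell^2\Delta_0\varphi$ is a unit vector, $g\perp q_3$, and $\theta:=\langle g,q_1\rangle=\langle g,q_2\rangle\ge\theta_0$.*
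4. *$2\le\|\Delta_0\chi\|\le2N$, and $\hat\chi:=\Delta_0\chi/\|\Delta_0\chi\|$ is orthogonal to $g,q_1,q_2,q_3$.*

*Proof.* Fix a nonzero odd function $f\in C_c^\infty((-1,1)^2)$, and put $f_\ell(i)=\ell^{-1}f(i/\ell)$ on $\mathbb Z^2$. Then $\ell^2\Delta_0f_\ell(i)=\ell^{-1}H_\ell(i/\ell)$, where

$$H_\ell(x)=\ell^2\sum_{j\sim0}\big(f(x)-f(x+j/\ell)\big).$$

By Taylor's formula and the symmetry of the neighbourhood, $H_\ell$ converges in $C^1$ to a positive multiple $H$ of $-\partial_1^2f-\partial_2^2f$. Taking Fourier transforms shows that $f$ and $H$ are linearly independent. By convergence of Riemann sums, the Gram matrix of $f_\ell$ and $\ell^2\Delta_0f_\ell$ therefore has a nonsingular limit.

Gram–Schmidt orthogonalization gives a unit vector $q\perp f_\ell$ for which $\langle\ell^2\Delta_0f_\ell,q\rangle$ is bounded below by a positive constant. It is a combination of $f_\ell$ and $\ell^2\Delta_0f_\ell$ with bounded coefficients. The functions $H_\ell$ are odd and bounded in $C^2$. Hence $q$ and $f_\ell$ have mean zero and satisfy the bounds in assertion 2.

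Divide the square into four quadrants. For $j=1,2,3$, let $q_j$ be a copy of $q$ at the centre of quadrant $j$. Let $\varphi$ be the sum of the corresponding copies of $f_\ell$ in quadrants 1 and 2, divided by $\sqrt2\,\|\ell^2\Delta_0f_\ell\|$. Let $\chi$ equal $\pm1/\sqrt2$ at two adjacent central pixels of quadrant 4 and vanish elsewhere. Then $\langle\chi,\Delta_0\chi\rangle\ge2$.

For large $\ell$, each of these pieces and its image under $\Delta_0$ stay inside their own quadrant. This gives the remaining orthogonality relations. $\square$

## 3. Worst-case stability of the method

### 3.1. The method

**Assumption 3.1.** The positive parameters $R,\sigma,\eta_0,\eta_1,\nu_0,\nu_1,\nu_2,\wp,a$ and $\tau>1$ are fixed, and

$$\eta_1a^2\le\eta_0,\qquad C:=\eta_1-\frac{\eta_1}\tau-\nu_0(\wp+\nu_1)-\eta_0\eta_1>0.$$

This assumption is in force from now on. It implies $\eta_1a^2<1$. Unless stated otherwise, constants depend only on these parameters.

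We consider operators with $0<\|A\|\le a$ and write $r_k^\delta=Au_k^\delta-v^\delta$. The step size $\alpha_k^\delta=\min\{\eta_0\|r_k^\delta\|^2/\|A^*r_k^\delta\|^2,\eta_1\}$ of [4] then equals $\eta_1$, and $C>0$ is the condition imposed in [4, §3.1]. Every parameter choice allowed there satisfies Assumption 3.1 for a suitable $a$. For example, the experimental values $\eta_0=0.2$, $\eta_1=0.5$, $\nu_0=\nu_1=0.05$, $\tau=2$ do so with $a=0.6$ and $\wp=2$.

We write the weight as

$$\beta_k^\delta=\frac{\rho_k^\delta}{\max\{\|G(u_k^\delta)\|,\ \rho_k^\delta/\nu_2,\ \gamma_0\}},\qquad \rho_k^\delta=\min\{\nu_0\|r_k^\delta\|^2,\nu_1\}, \tag{3.1}$$

with $\beta_k^\delta=0$ if $\rho_k^\delta=0$. **The choice $\gamma_0=0$ gives exactly the iterates of IRMGL+Ψ**, and is understood unless we say otherwise. For exact data we omit the superscript $\delta$ and never stop.

A problem is *admissible* if $v=Au^\dagger$, $\|v^\delta-v\|\le\delta$, and both $\Psi(v)$ and $\Psi(v^\delta)$ lie in the closed ball $\mathcal B(u^\dagger,\wp)$. Let $D_k^\delta$ be the distance from $u_k^\delta$ to $\{u:Au=v\}$. The next lemma draws some consequences from the monotonicity argument of [4, §3.1].

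**Lemma 3.2.** *For an admissible problem and any $\gamma_0\ge0$, the following hold. Assertions 1 and 2 include exact data, with $k_\delta=\infty$.*

1. *$\|u_k^\delta-u^\dagger\|$ is nonincreasing for $k\le k_\delta$, and $\sum_{k<k_\delta}\|r_k^\delta\|^2\le\wp^2/(2C)$.*
2. *$\|u_j^\delta-u_k^\delta\|\le2D_k^\delta$ for $k\le j\le k_\delta$.*
3. *$D_k\le\wp e^{-Cs^2k}$, and $u_k$ converges to a solution $u_\infty$.*
4. *If $\delta>0$, then $k_\delta\le2\wp/(Cs\delta)$ and $D_{k_\delta}^\delta\le(\tau+1)\delta/s$.*

*Proof.* Let $k<k_\delta$, and let $\hat u$ be any solution with $\|u_k^\delta-\hat u\|\le\wp$. The graph step has norm at most $\rho_k^\delta$, so

$$\langle u_k^\delta-\hat u,u_k^\delta-u_{k+1}^\delta\rangle\ge\Big(\eta_1-\frac{\eta_1}\tau-\nu_0\wp\Big)\|r_k^\delta\|^2,\qquad \|u_k^\delta-u_{k+1}^\delta\|^2\le2(\eta_0\eta_1+\nu_0\nu_1)\|r_k^\delta\|^2.$$

Thus $\|u_{k+1}^\delta-\hat u\|^2\le\|u_k^\delta-\hat u\|^2-2C\|r_k^\delta\|^2$. Taking $\hat u=u^\dagger$ gives assertion 1. Taking the solution nearest to $u_k^\delta$ gives assertion 2, and also

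$$(D_{k+1}^\delta)^2\le(D_k^\delta)^2-2C\|r_k^\delta\|^2.$$

Now use $sD_k^\delta\le\|r_k^\delta\|+\delta$. For exact data this yields assertion 3. For $\delta>0$ it yields $D_k^\delta-D_{k+1}^\delta\ge Cs\|r_k^\delta\|/2\ge Cs\delta/2$ when $k<k_\delta$, and assertion 4 follows. $\square$

### 3.2. An unstable problem

The example can be planted in any background image of the following kind.

**Assumption 3.3.** The integer $\ell$ is large, $0<s\le1/\ell$, and $\bar u\in[0,1]^S$ satisfies $\|G(\bar u)\|\le\ell^{-2}$. On some $10\ell\times10\ell$ square, $\bar u$ is constant with a value in $[1/4,3/4]$.

We first describe the mechanism. Along one direction $p$, the data term and the graph term pull against each other. Moving along $p$ creates a small oscillation, which increases $\|G(u)\|$ and so decreases $\beta$. The graph term then resists less, and the balance is unstable. While the balance lasts, the graph term steadily moves the iterate along the kernel of $A$. Once the balance is lost, this movement almost ceases. The limit therefore records how long the balance lasted.

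Let $\omega>0$ be a small constant and assume $\ell\ge\omega^{-4}$. Until $\omega$ is fixed in the proof of Theorem 3.7, the constants in $O(\cdot)$ and $\asymp$ are independent of $\omega,\ell,s,n$ and $\bar u$. All assertions are made for sufficiently small $\omega$.

Apply Lemma 2.2 to the flat square, and set

$$\gamma=\frac1{\omega\ell^2},\quad d=\frac\wp4,\quad\bar\rho=\nu_0s^2d^2,\quad\kappa=\frac\gamma{\omega\|\Delta_0\chi\|},\quad h=\frac{\theta\bar\rho}\kappa,\quad b=\sqrt{\frac{\omega h}{\eta_1}},\quad\lambda=\frac{b\kappa}{\omega sd}.$$

These numbers satisfy

$$\gamma\le\omega^7,\quad s^2\le\ell^{-2}=\omega\gamma,\quad\kappa\asymp\frac\gamma\omega,\quad h\asymp\omega^2\ell^2s^2,\quad b\asymp\omega^{3/2}\ell s,\quad\lambda\asymp\frac{1}{\omega^{3/2}\ell}. \tag{3.2}$$

In particular $s\le b\le a$. Define

$$p=\sqrt{1-\omega^2}\,q_2+\omega\chi,\qquad p^\perp=\sqrt{1-\omega^2}\,\chi-\omega q_2,\qquad u_*=\bar u+\varphi/\omega+\omega\kappa p^\perp.$$

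Let $Q$ be the orthogonal projector onto $\{q_1,p,q_3\}^\perp$. The test images have mean zero and lie where $\bar u$ is constant, so $Qu_*=u_*$. Our operator and initializer are

$$A=s\,q_3q_3^*+b\,pp^*+aQ:\ \mathbb R^n\to q_1^\perp\simeq\mathbb R^{n-1},\qquad\Psi=a^{-2}A^*. \tag{3.3}$$

Thus $A$ is surjective, its kernel is spanned by $q_1$, and its extreme singular values are $a$ and $s$.

We label data by triples $(t,m,y)$ with $t\in[1/2,1]$, $m\in\mathbb R$, $y\in\operatorname{ran}Q$ and $|m|+\|y\|\le\omega$. The datum with this label is $Au^\circ$, where

$$u^\circ=u_*+\frac{\kappa t}\omega\,p+d(1+m)q_3+\gamma y.$$

We run (1.2) on this datum without stopping, using the coordinates

$$u=u_*-zq_1+\kappa\xi p+d(1+m-\mu)q_3+\gamma(y+w),\qquad w\in\operatorname{ran}Q.$$

The initial values are

$$z_0=0,\qquad w_0=0,\qquad\xi_0=\frac{b^2t}{a^2\omega}=O(\omega^2),\qquad\mu_0=(1+m)\Big(1-\frac{s^2}{a^2}\Big). \tag{3.4}$$

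The residual satisfies $\nu_0\|Au-Au^\circ\|^2=\bar\rho\varrho$, where

$$\varrho=\mu^2+\lambda^2(t-\omega\xi)^2+\Big(\frac{a\gamma}{sd}\Big)^2\|w\|^2. \tag{3.5}$$

Let $\Omega$ be the convex set of all $(t,m,y,z,\xi,\mu,w)$ with a label as above and

$$|z|\le2d,\qquad|\mu|\le2,\qquad|t-\omega\xi|\le5/\theta,\qquad\gamma\|w\|\le5\bar\rho/(\eta_1a^2).$$

Finally, put $\psi(\xi)=(1+(1+\xi)^2)^{-1/2}$.

**Lemma 3.4.** *On $\Omega$ we have $\|G(u)\|\ge\gamma/2$ and*

$$\frac{G(u)}{\|G(u)\|}=\psi(\xi)\big(g+(1+\xi)\hat\chi\big)+O(\omega),\qquad\varrho=\mu^2+O(\omega). \tag{3.6}$$

*The functions $P=\varrho\,G(u)/\|G(u)\|$ and $F=t-\omega\xi-\langle P,p\rangle/\theta$ have first derivatives of size $O(1)$ in all seven variables, and*

$$F=t-\omega\xi-\mu^2\psi(\xi)+O(\omega),\qquad\partial_\xi F=-\mu^2\psi'(\xi)+O(\omega),\qquad\partial_tF=1+O(\omega). \tag{3.7}$$

*For every label, all iterates lie in $\Omega$, $\bar\rho\sum_k\varrho_k=O(1)$, and*

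$$\begin{aligned}z_{k+1}&=z_k+\bar\rho\langle P_k,q_1\rangle,&\mu_{k+1}&=(1-\eta_1s^2)\mu_k+\bar\rho\langle P_k,q_3\rangle/d,\\ \xi_{k+1}&=\xi_k+hF_k,&w_{k+1}&=(1-\eta_1a^2)w_k-(\bar\rho/\gamma)QP_k.\end{aligned} \tag{3.8}$$

*Proof.* Write $u=\bar u+x+\gamma(y+w)$, so that $x$ is a combination of the test images. On $\Omega$,

$$|\xi|=O(1/\omega),\qquad\|y+w\|=O(\omega),\qquad\|x\|=O(1/\omega),\qquad\|\nabla x\|_\infty=O(\gamma/\omega^2).$$

On each edge either $\nabla\bar u$ or $\nabla x$ vanishes, so $G(\bar u+x)=G(\bar u)+G(x)$. Lemma 2.1(1,2) and (3.2) now give

$$G(u)=\Delta_0x+O(\omega\gamma+\gamma^2\omega^{-5})=\Delta_0x+O(\omega\gamma).$$

By Lemma 2.2,

$$\Delta_0\varphi/\omega=\gamma g,\quad\Delta_0q_j=O(\omega\gamma),\quad\kappa\Delta_0p=\gamma\hat\chi+O(\gamma^2),\quad\omega\kappa\Delta_0p^\perp=\gamma\hat\chi+O(\omega\gamma).$$

Consequently $G(u)/\gamma=g+(1+\xi)\hat\chi+O(\omega)$. The main term has norm $1/\psi(\xi)\ge1$.

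Inside the flat square, $|\nabla u|=O(\gamma/\omega^2)$. Lemma 2.1(3) therefore shows that $\partial_\xi G/\gamma=\hat\chi+O(\omega)$, and that the derivatives of $G/\gamma$ in $z,\mu,m$ are $O(\omega)$. Its derivatives in $y,w$ are $O(1)$ by Lemma 2.1(1), and it does not depend on $t$. The map $X\mapsto X/\|X\|$ has bounded first and second derivatives on $\|X\|\ge1/2$. Moreover, the last two terms of (3.5) and their first derivatives are $O(\omega)$.

This proves (3.6) and the $O(1)$ bounds on the derivatives. It also shows that (3.6) may be differentiated once in $\xi$ or $t$ with error $O(\omega)$. The unit vector $\psi(\xi)(g+(1+\xi)\hat\chi)$ has a bounded derivative, and its inner product with $q_2$ is $\theta\psi(\xi)$. Since $\|p-q_2\|\le2\omega$, we obtain (3.7).

By (3.4), the initial state lies in $\Omega$ and $\|u_0-u^\circ\|\le2d$. Apply Lemma 3.2(1), regarding $Au^\circ$ as exact data for $u^\circ$. It gives $|z_k|\le2d$ and $|\mu_k|\le2$ for all $k$, as well as $\bar\rho\sum_k\varrho_k=O(1)$.

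Suppose that the $k$th state lies in $\Omega$. Then $\|P_k\|=\varrho_k\le5$, and $\bar\rho\varrho_k=O(\omega\gamma)$ is smaller than both $\nu_1$ and $\nu_2\|G(u_k)\|$. Hence the graph step is $\bar\rho P_k$, which gives (3.8). In particular,

$$t-\omega\xi_{k+1}=(1-\omega h)(t-\omega\xi_k)+\omega h\langle P_k,p\rangle/\theta.$$

This recursion and the one for $w_k$ preserve the last two constraints defining $\Omega$. Induction completes the proof. $\square$

### 3.3. Behaviour for exact data

Put

$$T=\big\lceil1/(40\eta_1s^2)\big\rceil,\qquad I=[-1/2,1].$$

By (3.6), $\langle P_k,q_3\rangle=O(\omega)$. Hence (3.8) gives $\mu_k=(1-\eta_1s^2)^k+O(\omega)$, uniformly in $k$. Since $e^{-1/10}>0.904$, every label satisfies

$$\mu_k^2\le1.01\quad(k\ge0),\qquad\mu_k\ge\sqrt{0.9}\quad(k\le2T). \tag{3.9}$$

We first find a datum for which the balance lasts $2T$ steps.

**Lemma 3.5.** *There is $t_*\in[1/2,3/4]$ such that the iterates with label $(t_*,0,0)$ satisfy $\xi_k\in I$ for all $k\le2T$.*

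*Proof.* The function $\psi$ decreases on $I$, and

$$\psi(-1/2)>0.89,\qquad\psi(0)<0.71,\qquad\psi(1/10)>0.67,\qquad\psi(1)<0.45.$$

For $t\in[1/2,3/4]$ and $k\le2T$, relations (3.7) and (3.9) therefore imply:

* $F_k<0$ if $\xi_k=-1/2$, and $F_k>0$ if $\xi_k=1$;
* $F_k<0$ if $t=1/2$ and $\xi_k\in[-1/2,1/10]$;
* $F_k>0$ if $t=3/4$ and $\xi_k\in[0,1]$.

Let $U_+$ be the set of $t\in[1/2,3/4]$ for which some $k\le2T$ has $\xi_k>1$ and $\xi_j>-1/2$ for all $j\le k$. Let $U_-$ be the set for which some $k\le2T$ has $\xi_k<-1/2$ and $\xi_j<1$ for all $j\le k$. These sets are disjoint. They are relatively open, because each iterate depends continuously on $t$.

Suppose that every orbit leaves $I$ by time $2T$. By the first item, $U_+\cup U_-=[1/2,3/4]$. Since $\xi_0\in[0,1/10]$, the other two items give $1/2\in U_-$ and $3/4\in U_+$. This contradicts the connectedness of the interval. $\square$

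From now on, $v$ is the datum with label $(t_*,0,0)$, and the true image is the limit of its iterates:

$$u^\dagger:=u_\infty=u^\circ-z_\infty q_1.$$

The difference $u^\dagger-\bar u$ has mean zero, is supported in the flat square, and is $O(\omega)$ in the maximum norm. Hence $u^\dagger\in[0,1]^S$ and $\operatorname{con}(u^\dagger)\ge\operatorname{con}(\bar u)$.

We also have $\|u^\dagger-u_*\|\le3d+O(\omega)$, while the initial guess for any label is $u_*+O(\omega)$. All these initial guesses therefore lie in $\mathcal B(u^\dagger,\wp)$.

### 3.4. Failure for noisy data

Let $v^\delta$ have a label $(t_*+\vartheta,m,y)$ with

$$2(1+h/10)^{-T}\le\vartheta\le1/4,\qquad|m|+\|y\|\le\omega\vartheta. \tag{3.10}$$

Quantities belonging to its iterates carry a tilde. The next lemma shows that the balance now lasts at most $T$ steps.

**Lemma 3.6.** *Under (3.10), there is $k_1\le T$ such that $\tilde\xi_k\in I$ for $k<k_1$ and $\tilde\xi_{k_1}>1$.*

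*Proof.* Set

$$X_k=\vartheta+\tilde\xi_k-\xi_k,\qquad Y_k=|m|+\|y\|+|\tilde z_k-z_k|+|\tilde\mu_k-\mu_k|+\|\tilde w_k-w_k\|.$$

By (3.4), $X_0\ge\vartheta$ and $Y_0\le2\omega\vartheta$. We claim that if $k<T$ and $\tilde\xi_0,\dots,\tilde\xi_k\in I$, then

$$Y_k\le X_k,\qquad X_{k+1}\ge(1+h/10)X_k. \tag{3.11}$$

Assume (3.11) for all indices below $k$. Then $\vartheta\le X_0\le\dots\le X_k$, so $\tilde\xi_j\ge\xi_j$ for $j\le k$. Also $\sum_{j<k}X_j\le10X_k/h$, and Lemma 3.4 gives $\|\tilde P_j-P_j\|=O(X_j)$ for $j<k$.

Subtract the recursions (3.8) for the two orbits. For $z$ and $\mu$ we sum the forcing terms, and for $w$ we use the contraction factor $1-\eta_1a^2$. This gives

$$Y_k\le2\omega\vartheta+O(\bar\rho/h)X_k+O(\bar\rho/\gamma)X_k=O(\omega)X_k,$$

because $\bar\rho/h=\kappa/\theta$. In particular $Y_k\le X_k$.

On $I$ we have $-\psi'\ge1/6$. By (3.7) and (3.9), both $\partial_\xi F$ and $\partial_tF$ are at least $1/7$ on the segment joining the two $k$th states. Therefore

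$$\tilde F_k-F_k\ge X_k/7-O(Y_k)\ge X_k/10,$$

which proves (3.11).

If $\tilde\xi_k\in I$ for all $k\le T$, then (3.10) and (3.11) give $X_T\ge2$. This is impossible, since $X_T\le1/4+3/2$. So there is a first exit time $k_1\le T$. At that time $\tilde\xi_{k_1}\ge\xi_{k_1}\ge-1/2$, and hence $\tilde\xi_{k_1}>1$. $\square$

We can now prove the lower bound.

**Theorem 3.7.** *Under Assumption 3.1 there are constants $\varepsilon_0,c_0,K_0,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$, $s$ and $\bar u$ satisfy Assumption 3.3. Then there exist*

* *a surjective $A:\mathbb R^n\to\mathbb R^{n-1}$ with norm $a$ and smallest singular value $s$, and*
* *an image $u^\dagger\in[0,1]^S$, equal to $\bar u$ outside the flat square, with $\operatorname{con}(u^\dagger)\ge\operatorname{con}(\bar u)$,*

*such that IRMGL+Ψ with $\Psi=a^{-2}A^*$ behaves as follows.*

1. *For $v=Au^\dagger$, we have $\Psi(v)\in\mathcal B(u^\dagger,\wp)$ and $u_k\to u^\dagger$.*
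2. *There is $v^\delta$ with $\|v^\delta-v\|\le se^{-c_0\ell^2}$ such that*
$$\Psi(v^\delta)\in\mathcal B(u^\dagger,\wp)\qquad\text{and}\qquad\inf_{k\ge0}\|u_k^\delta-u^\dagger\|\ge\varepsilon_0. \tag{3.12}$$
3. *Suppose also that $s\le\ell^{-2}n^{-1/2}$. If $v^\delta-v$ has independent $\mathcal N(0,\varsigma^2)$ entries, with $se^{-c_0\ell^2}\le\varsigma\le s\ell^{-2}$, then (3.12) holds with probability at least $1/2-K_0/\ell$.*

*Proof.* Take $A$ and $u^\dagger$ as above. Assertion 1 and the inclusion in (3.12) were proved in Section 3.3. We show that (3.10) implies the inequality in (3.12) by comparing kernel coordinates.

*During the balance.* By (3.6),

$$\langle P,q_1\rangle=\varrho\big(\theta\psi(\xi)+O(\omega)\big)=\langle P,p\rangle+O(\omega). \tag{3.13}$$

For $\xi\in I$, this equals $\theta(t-F)+O(\omega)$. Consider any orbit with $\xi_j\in I$ for $j<k$, where $k\le2T$. Summing (3.8), and using $\theta\bar\rho=\kappa h$ and $\bar\rho T=O(1)$, gives

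$$z_k=\theta\bar\rho tk-\kappa(\xi_k-\xi_0)+O(\omega)=\theta\bar\rho tk+O(\omega). \tag{3.14}$$

*The exact orbit.* Apply (3.14) at $k=2T$. Since $\psi>0$ and $\bar\rho\sum_k\varrho_k=O(1)$, relation (3.13) shows that all later steps together decrease $z$ by at most $O(\omega)$. Hence

$$z_\infty\ge2\theta\bar\rho t_*T-O(\omega). \tag{3.15}$$

*The noisy orbit.* Relation (3.14) applies up to the time $k_1$ of Lemma 3.6. Whenever $1\le\tilde\xi_k\le1/(50\omega)$, relations (3.7) and (3.9) give

$$\tilde F_k\ge\frac12-\frac1{50}-\frac{1.01}{\sqrt5}-O(\omega)\ge\frac1{50}.$$

Thus $\tilde\xi_k$ exceeds $1/(50\omega)$ within $1+1/(\omega h)$ further steps. These steps change $\tilde z$ by $O(\bar\rho/(\omega h))=O(\kappa/\omega)=O(\omega)$.

Each step changes $\tilde\xi$ by $O(h)$, so from then on $\tilde\xi_k\ge1/(50\omega)-1$ and $\psi(\tilde\xi_k)\le50\omega$. By (3.13), all remaining steps together change $\tilde z$ by $O(\omega)\bar\rho\sum_k\tilde\varrho_k=O(\omega)$. Therefore

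$$\sup_k\tilde z_k\le\theta\bar\rho(t_*+\vartheta)T+O(\omega). \tag{3.16}$$

Since $t_*-\vartheta\ge1/4$, relations (3.15) and (3.16) yield, for every $k$,

$$\|u_k^\delta-u^\dagger\|\ge z_\infty-\tilde z_k\ge\frac{\theta_0\nu_0d^2}{160\,\eta_1}-O(\omega)>\varepsilon_0:=\frac{\theta_0\nu_0d^2}{200\,\eta_1}.$$

*The size of the noise.* Now fix $\omega$ small enough for all the preceding arguments. By (3.2), $hT\asymp\ell^2$ and $\lambda\asymp1/\ell$. For suitable $c_0,\ell_0$ and all $\ell\ge\ell_0$, we thus have $2(1+h/10)^{-T}\le e^{-c_0\ell^2}\le1/4$ and $\lambda d\le1$. The noise is

$$v^\delta-v=\lambda sd\,\vartheta\,p+sd\,m\,q_3+a\gamma\,y. \tag{3.17}$$

The choice $\vartheta=e^{-c_0\ell^2}$, $m=0$, $y=0$ proves assertion 2.

For assertion 3, write the noise as $\varsigma(Zp+Z'q_3+Z'')$. Here $Z,Z'\in\mathbb R$ and $Z''\in\operatorname{ran}Q$ are independent standard Gaussians. Comparing with (3.17), and using $s\ell^2\le n^{-1/2}$, we find for $Z>0$ that

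$$\vartheta\asymp\frac\varsigma s\,\ell Z,\qquad|m|+\|y\|=O\Big(\frac\varsigma s\Big)\big(|Z'|+n^{-1/2}\|Z''\|\big).$$

For a large enough constant $K$, condition (3.10) therefore holds on the event

$$\frac K\ell\big(1+|Z'|+n^{-1/2}\|Z''\|\big)\le Z\le\frac\ell K.$$

The left-hand side is independent of $Z$ and has mean at most $3K/\ell$. The density of $Z$ is at most $1$, and $\mathbb P(Z>\ell/K)\le K/\ell$. So this event has probability at least $1/2-4K/\ell$. $\square$

The example announced in the abstract is the case $\bar u\equiv1/2$, $\ell=\lfloor L/10\rfloor$, $s=1/\ell$. If $\eta_1\le\eta_0$, we may take $a=1$, and the initializer is then exactly the adjoint $A^*$ used in [4].

### 3.5. Stability analysis

We turn to the matching upper bound. Write

$$E_\delta=\|\Psi(v^\delta)-\Psi(v)\|+\delta/s.$$

**Theorem 3.8.** *Under Assumption 3.1 there is a constant $K$ such that, for every admissible problem with $\delta>0$, every $\gamma_0\ge0$ and every $j\in\{0,1,\dots,\infty\}$,*

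$$\|u_{k_\delta}^\delta-u_\infty\|\le K\exp\Big(4N\sum_{k<j}\beta_k\Big)E_\delta+4\wp e^{-Cs^2j}. \tag{3.18}$$

*The exact-data weights satisfy $\beta_k\le\nu_2$ and*

$$\sum_{k\ge0}\beta_k\le\frac{\nu_0\wp^2}{2C\max\{\gamma_0,\ \inf_k\|G(u_k)\|\}}. \tag{3.19}$$

*Proof.* The bounds on the weights follow from (3.1) and Lemma 3.2(1).

The graph step is $\Gamma(G(u),\rho)$, where $\Gamma(X,\rho)=\rho X/M$ with $M=\max\{\|X\|,\rho/\nu_2,\gamma_0\}$, and $\Gamma(X,0)=0$. This map is $1$-Lipschitz in $\rho$. For fixed $\rho>0$,

$$\frac{\tilde X}{\tilde M}-\frac XM=\frac{\tilde X-X}M+\frac{\tilde X}{\tilde M}\,\frac{M-\tilde M}M,$$

and the right-hand side has norm at most $2\|\tilde X-X\|/M$. By Lemma 2.1(1), the noisy and exact graph steps thus differ by at most

$$|\rho_k^\delta-\rho_k|+4N\beta_k\|u_k^\delta-u_k\|.$$

Let $\zeta=v^\delta-v$, and let $A^+$ be the pseudoinverse of $A$. Put

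$$x_k=u_k^\delta-u_k-A^+\zeta,\qquad e_k=\|x_k\|+\delta/s,\qquad B_k=\|r_k\|+\|r_k^\delta\|.$$

Then $\|u_k^\delta-u_k\|\le e_k$. Moreover $r_k^\delta=(r_k+Ax_k)-(\zeta-AA^+\zeta)$ is an orthogonal decomposition, so

$$|\rho_k^\delta-\rho_k|\le\nu_0B_k\|Ax_k\|+\nu_0\delta^2.$$

Subtracting the two iterations gives

$$\|x_{k+1}\|\le\|x_k-\eta_1A^*Ax_k\|+\nu_0B_k\|Ax_k\|+4N\beta_ke_k+\nu_0\delta^2.$$

Since $\eta_1\|A\|^2\le1$, we have $\|x-\eta_1A^*Ax\|^2+\eta_1\|Ax\|^2\le\|x\|^2$. By the Cauchy–Schwarz inequality, the first two terms on the right sum to at most $(1+\nu_0^2B_k^2/\eta_1)^{1/2}\|x_k\|$. Hence

$$e_{k+1}\le\Big(1+\frac{\nu_0^2B_k^2}{2\eta_1}+4N\beta_k\Big)e_k+\nu_0\delta^2.$$

We have $e_0\le2E_\delta$. Lemma 3.2 gives $\sum_{k<k_\delta}B_k^2\le2\wp^2/C$ and $k_\delta\delta^2\le2\wp\delta/(Cs)$. For $i=\min\{j,k_\delta\}$, it follows that

$$e_i\le K'\exp\Big(4N\sum_{k<j}\beta_k\Big)E_\delta$$

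with a constant $K'$. Finally, Lemma 3.2(2) and $|D_i^\delta-D_i|\le e_i$ give

$$\|u_{k_\delta}^\delta-u_\infty\|\le2D_i^\delta+e_i+2D_i\le3e_i+4\min\{D_i,D_i^\delta\}.$$

We bound the minimum by Lemma 3.2(3) if $i=j$, and by Lemma 3.2(4) if $i=k_\delta$. This proves (3.18). $\square$

To compare the two bounds, consider all admissible problems on the grid of $n$ pixels such that:

* $A$ has smallest positive singular value $s$;
* $\Psi$ is $1/s$-Lipschitz;
* $u^\dagger\in[0,1]^S$ and $\operatorname{con}(u^\dagger)\ge V$.

The *critical noise level* $\delta_*(\varepsilon;n,s,V)$ is the infimum of those $\delta>0$ for which one of these problems has $\|u_{k_\delta}^\delta-u_\infty\|\ge\varepsilon$. For the Landweber iteration, the corresponding quantity is at least $\varepsilon s/(\tau+2)$. Indeed, the kernel component of its error is at most $\delta/s$, and the orthogonal component is at most $(\tau+1)\delta/s$.

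**Theorem 3.9.** *Under Assumption 3.1 there are constants $c,\Lambda_0>0$ and, for each $\varepsilon\in(0,\varepsilon_0]$, a constant $K_\varepsilon$ with the following property. If*

$$2\wp\le V\le c\sqrt n\qquad\text{and}\qquad\Lambda:=\min\{n/V,\ s^{-2}\}\ge\Lambda_0,$$

*then the critical noise level of IRMGL+Ψ satisfies*

$$s\,e^{-K_\varepsilon\Lambda}\le\delta_*(\varepsilon;n,s,V)\le s\,e^{-c\Lambda}.$$

*Proof.* In this class $E_\delta\le2\delta/s$. The exact iterates lie in $\mathcal B(u^\dagger,\wp)$, so $\|\nabla u_k\|_\infty\le1+2\wp$ and $\operatorname{con}(u_k)\ge V/2$. Lemma 2.1(4) and Theorem 3.8 with $j=\infty$ give the linear rate

$$\|u_{k_\delta}^\delta-u_\infty\|\le2Ke^{O(n/V)}\,\delta/s.$$

Taking instead $j=\lceil\log(8\wp/\varepsilon)/(Cs^2)\rceil$ gives

$$\|u_{k_\delta}^\delta-u_\infty\|\le2Ke^{4N\nu_2j}\,\delta/s+\varepsilon/2.$$

Together these prove the left-hand inequality.

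For the right-hand inequality, let $L'=\lfloor L/10\rfloor$. This number is large, since $n\ge2\wp\Lambda_0$. Centre the function $f_{L'}$ from the proof of Lemma 2.2 in the left half of the grid, and set

$$\bar u=\tfrac12+Vf_{L'}/\|f_{L'}\|.$$

Then $\operatorname{con}(\bar u)=V$, and $\bar u\in[0,1]^S$ if $c$ is small. Also $\|\Delta_0\bar u\|+\|\nabla\bar u\|_\infty=O(V/n)$ and $\|\nabla\bar u\|=O(1)$. Lemma 2.1(2) gives $\|G(\bar u)\|=O(V/n)$.

Choose $\ell=\lfloor c'\sqrt\Lambda\rfloor$ with a small constant $c'\le1$. Then $\|G(\bar u)\|\le\ell^{-2}$ and $s\le1/\ell$. Because $\Lambda\le n/(2\wp)$, the flat right half of the grid contains a square of side $10\ell$. Finally, $\ell\ge\ell_0$ if $\Lambda_0$ is large.

Theorem 3.7 now applies. Its initializer has Lipschitz constant $1/a\le1/s$, so it provides a problem in our class with $\delta=se^{-c_0\ell^2}$ and error at least $\varepsilon_0$. $\square$

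For images of fixed root-mean-square contrast, that is $V\asymp\sqrt n$, the exponent is thus of order $\min\{\sqrt n,s^{-2}\}$. For faint images, $V\asymp1$, it is of order $\min\{n,s^{-2}\}$.

## 4. Consequences and discussion

### 4.1. A stabilized weight

The example needs $\|\Delta_uu\|$ to be small, that is, an image that fits the graph prior well. A positive $\gamma_0$ in (3.1) guards against this situation. It does not alter any step at which $\|\Delta_uu\|\ge\gamma_0$.

**Corollary 4.1.** *Let Assumption 3.1 hold and let $\gamma_0>0$. For every admissible problem the conclusions of Lemma 3.2 hold, and for $\delta>0$,*

$$\|u_{k_\delta}^\delta-u_\infty\|\le K\exp\Big(\frac{2N\nu_0\wp^2}{C\gamma_0}\Big)\Big(\|\Psi(v^\delta)-\Psi(v)\|+\frac\delta s\Big).$$

*Here $u_\infty$ is the exact-data limit of the modified method. The prefactor is independent of $n$, $s$ and the image.*

*Proof.* Insert (3.19) into (3.18) with $j=\infty$. $\square$

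### 4.2. Scope of the example

**Remark 4.2 (injective operators).** A kernel is necessary in Theorem 3.7. For injective $A$, Lemma 3.2(4) bounds the final error by $(\tau+1)\delta/s$.

The stability at a fixed iteration number, proved in [4, §3.3], deteriorates exponentially even for injective operators. Take $s=1/\ell$ and $k=2T\asymp\ell^2$. By (3.14) and (3.16), data at distance at most $e^{-ck}$ give $\|u_k^\delta-u_k\|>\varepsilon_0$. Now append the row $\iota q_1^*$ to $A$, and the entry $\iota\langle u^\dagger,q_1\rangle$ to both data. The operator becomes injective, and for small $\iota>0$ the strict inequality persists by continuity.

**Remark 4.3 (size of the error).** The error $\varepsilon_0$ is measured in the unnormalized Euclidean norm of [4]. It is a multiple of $\nu_0\wp^2/\eta_1$ with a factor depending only on $R$. The error cannot grow with $n$ under the hypotheses of [4], because the stopped iterate stays in $\mathcal B(u^\dagger,\wp)$. Theorem 3.7 says that this trivial bound cannot be improved by more than a constant factor until the noise is exponentially small.

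**Remark 4.4 (worst case).** The operator (3.3) is designed for the purpose, and the exact datum is tuned in Lemma 3.5. The noise need not be tuned, by Theorem 3.7(3). The constants are not optimized, and we do not claim that the instability occurs in the experiments of [4].

## 5. Concluding remarks

The convergence theorem for IRMGL+Ψ cannot be strengthened to an error bound $O(\delta)$, or to any Hölder bound, whose constant is polynomial in $n$ and $1/s$. This is true for every stopping rule. For constant step size and in the range of Theorem 3.9, the exponent of the critical noise level is determined up to a constant factor. The cause is the normalization in the adaptive weight, and a floor on its denominator removes the effect.

Three questions remain open. Our upper bound does not cover operators scaled so that $\alpha_k^\delta$ varies. The sharp law is not established for images within $2\wp$ of a constant. It would also be useful to know whether the unstable balance can arise for a discretized Radon transform.
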